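# Optimal score matching when the support is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Dou, Kotekal, Xu and Zhou determined the minimax rate for estimating the score of $f*\mathcal N(0,tI_d)$ when $f$ is an $\alpha$-Hölder density bounded away from zero on a known cube. We remove the assumption that the support is known. We allow any domain bounded by finitely many transversal $C^\beta$ hypersurfaces, $\beta>1$, that lies within Hausdorff distance $\eta\in[0,\infty]$ of the cube. The minimax risk is then, up to constants, their rate plus
$$\Big(\frac1{\sqrt t}\wedge\frac{\delta^2}{t^{3/2}}\wedge\frac{\delta}{nt^{1+d/2}}\Big)\mathbf 1_{\{t\le1\}},\qquad \delta=\eta\wedge n^{-\beta/(\beta+d-1)}.$$
This holds for all $\alpha>0$, $d\ge1$ and $t>0$, with no logarithmic factors. The case $\eta=0$ is their theorem, and $\eta=\infty$ assumes no prior information on the shape or position of the support. Run without early stopping, the resulting diffusion model attains the minimax rate $n^{-2\alpha/(2\alpha+d)}+\delta$ in Kullback–Leibler divergence for every $\eta>0$.

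## 1. Introduction

A score-based diffusion model learns a distribution by learning the scores of its Gaussian smoothings. If the density jumps at the edge of its support, the score at a low noise level is dominated by a strong inward drift near that edge. The sharp theory of score estimation assumes that the edge is known, so this drift comes for free. In this paper we determine what it costs to learn it.

### 1.1 Background on diffusion models

Let $\mu_1,\dots,\mu_n$ be i.i.d. with density $f$ on $\mathbb R^d$. Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$. The forward process $dX_t=dW_t$, $X_0\sim f$, has marginal density $p(\cdot,t)=\varphi_t*f$ and score $s=\nabla_x\log p$. The score matching loss of an estimator is
$$\mathcal L_t(\hat s)=\int|\hat s(x,t)-s(x,t)|^2\,p(x,t)\,dx .$$
To generate a sample, one solves
$$d\hat Y_\tau=\hat s(\hat Y_\tau,T-\tau)\,d\tau+dW_\tau,\qquad \hat Y_0\sim\mathcal N(0,TI_d).\tag{1}$$
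Suppose that $\hat s$ is a bounded measurable field plus a linear one with bounded coefficients, and that $\int_0^T\!\int|s|^2p<\infty$. Time reversal and Girsanov's theorem then give the standard bound (see [5, 6]) for the law $\hat f$ of $\hat Y_T$:
$$\mathrm{KL}(f\,\|\,\hat f)\le \mathrm{KL}\big(p(\cdot,T)\,\|\,\varphi_T\big)+\frac12\int_0^T\mathcal L_t(\hat s)\,dt.\tag{2}$$

### 1.2 Related work

Oko et al. [13] obtained nearly optimal sampling rates for smooth densities bounded below on a known cube. Dou et al. [6] found the exact order of the score matching risk for Hölder densities on that cube. They give full proofs for $d=1$ and sketches for $d>1$. Theirs is the closest earlier result. Their low noise estimator integrates a density estimate over the true support, and it relies on a cancellation at the boundary. Later work on higher smoothness, such as Gao and Jiao [7], also fixes the cube.

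Other results do not need the support but do not resolve its effect. Wibisono et al. [16] and Zhang et al. [17] prove bounds of order $n^{-1}t^{-1-d/2}$, up to logarithms, for sub-Gaussian laws. For our class, this order is suboptimal when $t\ll n^{-2/(2\alpha+d)}$. Liu [12] gives sharp rates under tail constraints when only noisy observations are available. Azangulov et al. [1] treat densities on unknown manifolds. Brosse and Dalalyan [4] derive small-noise expansions of the population score in boundary layers. We know of no minimax rate for the diffused score of a density that jumps across an unknown boundary.

We use several ideas from support estimation.

- The rate $n^{-\beta/(\beta+d-1)}$ for recovering a smooth boundary is classical; see Korostelev and Tsybakov [11].
- Fitting the lowest polynomial above the data is the method of [9, 10].
- Functionals of a support can be estimated faster than by plug-in, by counting fresh observations outside a preliminary set. Gayraud [8] obtained rates without logarithms by sample splitting. Reiß and Selk [14] obtained unbiased estimators for $\beta\le1$, and Baldin and Reiß [2] did so for convex sets. Reiß and Wahl [15] treat nonlinear functionals.
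- Local polynomial density estimation on general domains is studied in [3].

Our lower bounds go through the posterior variances of independent bits. This device is used for boundary functionals in [11, 14] and for mixture scores in [12].

### 1.3 Main contributions

Fix $d\ge1$, $\alpha>0$ and $\beta>1$. Fix also any constants $L,M$ larger than a threshold that depends on $(d,\alpha,\beta)$. The norm $\|\cdot\|_{C^\alpha}$ on $\mathbb R^d$ is the sum of the sup norms of the derivatives of order less than $\alpha$ and of the Hölder seminorms, with exponent $\alpha+1-\lceil\alpha\rceil$, of the highest such derivatives.

Let $\mathcal S_\beta$ consist of the nonempty sets
$$S=\{F_1\le0,\dots,F_J\le0\}\subset[-2,2]^d,\qquad J\le M,\quad \|F_j\|_{C^\beta}\le M,$$
whose faces are transversal in the following sense. For every $x\in S$, with $\mathcal A(x)=\{j:F_j(x)\ge-1/M\}$,
$$\Big|\sum_{j\in\mathcal A(x)}c_j\nabla F_j(x)\Big|\ge |c|/M\qquad\text{for all }c\in\mathbb R^{\mathcal A(x)}.\tag{3}$$
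For $M$ large enough, this covers smooth domains of any topology, cubes, and simple polytopes with flat or curved faces. With $Q=[-1,1]^d$ and $\eta\in[0,\infty]$, the parameter space is
$$\mathcal F(\eta)=\Big\{f=g\mathbf 1_S:\ S\in\mathcal S_\beta,\ d_H(S,Q)\le\eta,\ \|g\|_{C^\alpha}\le L,\ g\ge\tfrac1L\text{ on }S,\ \textstyle\int f=1\Big\}.$$

Put $\delta=\eta\wedge n^{-\beta/(\beta+d-1)}$. For $t\le1$ define
$$r_{\rm int}(t)=\frac1{nt^{1+d/2}}\wedge\Big(n^{-\frac{2(\alpha-1)}{2\alpha+d}}+t^{\alpha-1}\Big),\qquad r_{\rm bd}(t)=\frac1{\sqrt t}\wedge\frac{\delta^2}{t^{3/2}}\wedge\frac{\delta}{nt^{1+d/2}}.$$
For $t>1$ set $r_{\rm int}(t)=1/(nt^2)$ and $r_{\rm bd}(t)=0$. Our main result is
$$\boxed{\ \inf_{\hat s}\sup_{f\in\mathcal F(\eta)}\mathbb E\,\mathcal L_t(\hat s)\ \asymp\ r_{\rm int}(t)+r_{\rm bd}(t)\ }\tag{4}$$
uniformly in $n\ge1$, $t>0$ and $\eta\in[0,\infty]$. All constants in the paper depend only on $(d,\alpha,\beta,L,M)$.

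**Remark 1.** Hölder functions on $Q$ extend to $\mathbb R^d$, so $\mathcal F(0)$ contains the class of [6] when $L$ is large. At $\eta=0$ we have $r_{\rm bd}=0$, and (4) is their rate in every dimension.

**Remark 2.** The rate of [6] can be attained with no knowledge of the support whenever $t\ge n^{-2/(2\alpha+d)}$. If $\alpha\le1/2$, it can be attained for all $t$. For $\alpha>1/2$ and any $\eta>0$, it cannot be attained for all $t$: when $t\le\delta^2$ the risk is of order $t^{-1/2}$, and the zero estimator is optimal.

**Remark 3.** Each term of $r_{\rm bd}$ can dominate. For $d=3$, $\alpha=6$, $\beta=3$ and $\eta=\infty$ there are six regimes.

| Range of $t$ | Minimax risk |
|---|---|
| $(0,\ n^{-6/5}]$ | $t^{-1/2}$ |
| $[n^{-6/5},\ n^{-2/5}]$ | $n^{-6/5}t^{-3/2}$ |
| $[n^{-2/5},\ n^{-28/75}]$ | $n^{-8/5}t^{-5/2}$ |
| $[n^{-28/75},\ n^{-2/15}]$ | $n^{-2/3}$ |
| $[n^{-2/15},\ 1]$ | $n^{-1}t^{-5/2}$ |
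| $[1,\ \infty)$ | $n^{-1}t^{-2}$ |

## 2. Methodology

We use the notation
$$h=\sqrt t,\quad k=d-1,\quad a=\alpha\wedge1,\quad b=n^{-\frac1{2\alpha+d}},\quad \ell=n^{-\frac1{\beta+k}},\quad \rho=\Big(\frac{\log^2n}{n}\Big)^{1/d}.$$
Note that $n\delta^d\le1$, $\delta\le b$ and $\rho=o(b\wedge\ell)$. Also $r_{\rm int}\asymp (b^{\alpha-a}h^{a-1})^2$ for $h\le b$, and $r_{\rm int}=1/(nh^{d+2})$ for $b<h\le1$. When $k=0$, the space $\mathbb R^k$ is a single point of measure one.

For a finite signed measure $\hat\mu$ and $\Lambda>0$, let $\mathsf s[\hat\mu,\Lambda]$ be the projection of $\nabla(\varphi_t*\hat\mu)/(\varphi_t*\hat\mu)$ onto the centered ball of radius $\Lambda$. We set it to zero where $\varphi_t*\hat\mu\le0$. Let $P_n$ be the empirical measure.

### 2.1 Very high noise regime

For $h>1$, take $\hat s=\nabla\log(\varphi_t*P_n)$.

### 2.2 High noise regime

For $b<h\le1$, take $\hat s=\mathsf s[P_n,1/(\theta h)]$ with $\theta=(nh^d)^{-1/2}$.

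### 2.3 Low noise regime

Let $h\le b$, and assume that $n$ exceeds a large constant. Bounded $n$ is treated at the end of Appendix A.

Split the data into five samples $\mathcal X_1,\dots,\mathcal X_5$ of size $\lfloor n/5\rfloor$. In each of $\mathcal X_3$ and $\mathcal X_4$, keep only an independent Poisson$(n/10)$ number of points. If any step cannot be carried out, return $\hat s=0$. Searches run through countable dense sets, which makes all choices measurable. The constants $c_1,C_1,A,K$ are fixed in Appendix A.

We call the problem *informed* if $\eta<\ell^\beta$, so that $\delta=\eta$. Otherwise it is *uninformed*, and then $\delta=\ell^\beta$ and $n\ell^k\delta=1$. The pilot set $\mathcal Y$ is $Q$ in the informed case and $\mathcal X_1$ in the uninformed case.

**Estimating $g$.** Let $(\zeta_\lambda)_{\lambda\in b\mathbb Z^d}$ be a partition of unity with $\operatorname{supp}\zeta_\lambda\subset B(\lambda,\sqrt d\,b)$ and $|\nabla\zeta_\lambda|\lesssim1/b$. For each $\lambda$, look for $x_\lambda\in B(\lambda,3\sqrt d\,b)$ such that every point of $B(x_\lambda,2c_1b)$ is within $\rho$ of $\mathcal Y$. If there is none, put $\hat g_\lambda=0$. Otherwise let $B_\lambda=B(x_\lambda,c_1b)$. Take an $L^2(B_\lambda)$-orthonormal basis $(\pi_i)$ of the polynomials of degree less than $\alpha$, and put
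$$\hat g_\lambda=\sum_i\Big(\frac1{|\mathcal X_2|}\sum_{\mu\in\mathcal X_2\cap B_\lambda}\pi_i(\mu)\Big)\pi_i .$$
Let $\hat g$ be $\sum_\lambda\zeta_\lambda\hat g_\lambda$, clipped to $[1/(2L),2L]$.

**Estimating $\mathbf 1_S$.** We build two estimates: an indicator $\chi^\circ$ and a real-valued field $\chi$. In the informed case, both are the indicator of $[-1+C_1\eta,1-C_1\eta]^d$.

In the uninformed case, put $\epsilon_n=1/\log n$. A point $w$ and a unit vector $v$ form a *window* if two conditions hold inside $B(w,10\ell)$:

- every $x\in\mathcal X_1$ has $\langle x-w,v\rangle\le\epsilon_n\ell$;
- every $x$ with $\langle x-w,v\rangle\le0$ is within $\epsilon_n\ell$ of $\mathcal X_1$.

Select a maximal family of windows with centers more than $3\ell$ apart.

In a selected window, use coordinates $z=w+\ell u+\delta y\,v$, where $u\in v^\perp\cong\mathbb R^k$. Put $H=\ell/\delta$, which tends to infinity. The cylinders $\mathcal C_w=\{|u|\le1,|y|\le H\}$ are disjoint. Let $\mathcal P$ be the space of polynomials in $u$ of degree less than $\beta$, and put
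$$m=\dim\mathcal P,\qquad \|P\|=\sup_{|u|\le A}|P(u)|,\qquad \mathcal P_H=\{P\in\mathcal P:\|P\|\le H/2\}.$$
Let $\hat P$ minimize $\int_{|u|\le1}P$ among the $P\in\mathcal P_H$ that lie on or above all points of $\mathcal X_3\cap\mathcal C_w$. Put $\chi_w^\circ(z)=\mathbf 1\{y\le\hat P(u)\}$.

Fix disjoint closed balls $U_1,\dots,U_m\subset\{|u|\le1\}$ such that the map $\mathrm{ev}_{\mathbf u}:P\mapsto(P(u_i))_{i\le m}$ is invertible for every $\mathbf u\in\prod_iU_i$. Small balls around a unisolvent set of interior points will do. Let $dP$ be Lebesgue measure on the coefficients, and let $\Gamma=\int_{\prod U_i}|\det\mathrm{ev}_{\mathbf u}|^{-1}d\mathbf u$. Fix a smooth probability density $\kappa$ supported in $[-1,1]$. For $P\in\mathcal P_H$ define
$$T_i(P)=\sum_{\substack{(u,y)\in\mathcal X_4\cap\mathcal C_w\\ u\in U_i}}\frac{10\,\kappa'(y-P(u))}{\hat g(u,y)},\qquad V(P)=\mathbf 1\{\text{no point of }\mathcal X_4\cap\mathcal C_w\text{ lies above }P+K\},$$
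and $W(P)=\Gamma^{-1}V(P)\prod_iT_i(P)$. Then set
$$\chi_w(z)=\chi^\circ_w(z)+\int_{\mathcal P_H}W(P)\Big(\mathbf 1\{y\le P(u)-K\}-\chi^\circ_w(z)\Big)\,dP.\tag{5}$$
Finally, with $\iota(z)=\mathbf 1\{\operatorname{dist}(z,\mathcal X_1)\le\rho\}$, put
$$\chi^\circ(z)=\iota(z)\prod_{w:\,|w-z|\le A\ell}\chi_w^\circ(z),\qquad \chi(z)=\iota(z)\prod_{w:\,|w-z|\le A\ell}\chi_w(z).$$

**Estimating the score.** If $\delta=0$, take $\hat s=\nabla\log(\varphi_t*(\hat g\mathbf 1_Q))$. If $h\le\delta$, take $\hat s=0$. Otherwise take $\hat s=\mathsf s[\hat\mu,1/(\theta h)]$, where
$$\theta=\frac\delta h\big(1\vee n\delta h^k\big)^{-1/2},\qquad
\hat\mu=\begin{cases}\hat g\chi^\circ\,dz&\text{if }n\delta h^k\le1,\\ \hat g\chi\,dz+(1-\chi)P^{(5)}&\text{if }n\delta h^k>1.\end{cases}\tag{6}$$
Here $P^{(5)}$ is the empirical measure of $\mathcal X_5$. In this range of $h$ we have $r_{\rm bd}=\theta^2/h$.

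### 2.4 Distribution estimation

Run (1) with the estimator above and $T=n$. Let $\hat f$ be the law of $\hat Y_T$ given the data.

## 3. Main results

### 3.1 Score estimation upper bound

**Theorem 1.** *For all $n\ge1$, $t>0$ and $\eta\in[0,\infty]$, the estimator of Section 2 satisfies*
$$\sup_{f\in\mathcal F(\eta)}\mathbb E\,\mathcal L_t(\hat s)\lesssim r_{\rm int}(t)+r_{\rm bd}(t).$$

### 3.2 Score estimation lower bound

**Theorem 2.** *For all $n\ge1$, $t>0$ and $\eta\in[0,\infty]$,*
$$\inf_{\hat s}\sup_{f\in\mathcal F(\eta)}\mathbb E\,\mathcal L_t(\hat s)\gtrsim r_{\rm int}(t)+r_{\rm bd}(t).$$

### 3.3 Distribution estimation

**Theorem 3.** *Let $\eta\in(0,\infty]$, and let $\mathrm H$ denote the Hellinger distance. Then*
$$\sup_{f\in\mathcal F(\eta)}\mathbb E\,\mathrm{KL}(f\,\|\,\hat f)\ \lesssim\ n^{-\frac{2\alpha}{2\alpha+d}}+\delta\ \lesssim\ \inf_{\tilde f}\sup_{f\in\mathcal F(\eta)}\mathbb E\,\mathrm H^2(f,\tilde f).$$

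Since $\mathrm H^2\le\mathrm{KL}$, the diffusion model is minimax optimal for both losses. If $\beta d\ge2\alpha(d-1)$, Pinsker's inequality also gives the known-support total variation rate $n^{-\alpha/(2\alpha+d)}$, even at $\eta=\infty$. For $d=1$ this condition always holds.

## 4. Proof sketch

This section describes the ideas. The complete proofs are in the appendices.

### 4.1 Upper bound

We compare $\hat s$ with the score $\bar s$ of $\varphi_t*(\hat g\mathbf 1_S)$, which uses the true support. The difference $\bar s-s$ is a normalized posterior covariance, so it involves only the increments of $\hat g/g$. This expresses the boundary cancellation of [6] in a form that holds on any domain. It contributes $r_{\rm int}$.

The smoothed difference between $\hat\mu$ and $\hat g\mathbf 1_S$ is concentrated in a layer of width $h$ around $\partial S$. An error of size $\theta$ in that layer costs $\theta^2/h$. Misplacing the boundary by $\delta$ gives $\theta=\delta/h$.

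In the uninformed case with $h>\ell$, the Gaussian kernel averages over about $(h/\ell)^k$ windows. Averaging helps only if their errors are nearly centered. Fresh observations can restore mass that a preliminary set misses, but they cannot remove mass that it places outside $S$. Shrinking the set until it lies inside $S$ with high probability would cost a logarithm.

Formula (5) avoids this loss. If $\hat g=g$, then $P\mapsto\mathbb EW(P)$ is exactly a probability density, and it is carried by polynomials within $K$ of the true boundary. Hence $\chi$ has mean zero outside $S$. The bias caused by $\hat g\ne g$ turns out to be no larger than the fluctuations.

### 4.2 Lower bound

We perturb the uniform density by independent bits. Each bit either changes $g$ locally or raises a bump on one face of the cube. At suitable points, switching on a nearby bit increases one coordinate of the score by a definite amount, whatever the other bits are. The posterior variances of the bits therefore add up, even when many of them lie under a single Gaussian kernel.

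### 4.3 Distribution estimation

We insert Theorem 1 into (2). The singularity $t^{-1/2}$ is integrable, and $\int r_{\rm bd}\,dt\lesssim\delta$. No early stopping is needed.

## 5. Discussion

The estimator uses $(\alpha,\beta,L,M)$, and we do not address adaptation to these parameters. The assumptions $\beta>1$ and (3) are used to identify the faces, so rough boundaries and cusps are not covered. When $\delta\gg n^{-2\alpha/(2\alpha+d)}$, we do not claim that the total variation bound obtained from Pinsker's inequality is optimal.

## Appendix A. Proof details for the upper bound

### A.1 Basic settings

Fix $f=g\mathbf 1_S\in\mathcal F(\eta)$. Put $F=\max_jF_j$ and $D(z)=\operatorname{dist}(z,\partial S)$, and define
$$r(x)=D(x)/h,\qquad r_+(x)=\operatorname{dist}(x,S)/h,\qquad \Phi_x(z)=\big(\varphi_t(x-z),\ h\nabla\varphi_t(x-z)\big).$$
Let $Y\sim f$ and $X=Y+hZ$, with $Z$ standard Gaussian. Write $\mathbb E_x$ for expectation given $X=x$. Tweedie's formula reads $s(x)=(\mathbb E_xY-x)/t$.

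The symbol $\|\cdot\|_4$ denotes the $L^4$ norm of a random variable. For independent centered variables $\xi_i$ we use
$$\mathbb E\Big|\sum_i\xi_i\Big|^4\lesssim\Big(\sum_i\mathbb E|\xi_i|^2\Big)^2+\sum_i\mathbb E|\xi_i|^4\lesssim\Big(\sum_i\|\xi_i\|_4^2\Big)^2.\tag{7}$$

### A.2 Some useful lemmas

**Lemma 1.** *There is a constant $r_0>0$ such that the following hold for $0<\tau\le r_0$.*

*(a) If $x\in S$, then $B(x,\tau)\cap S$ contains a ball of radius $c\tau$. If $x\notin S$, so does $B(x,\tau)\setminus S$.*

*(b) For all $x$ and all $R,\epsilon>0$, the set $B(x,R)\cap\{D\le\epsilon\}$ has volume $\lesssim\epsilon(R+\epsilon)^k$.*

*(c) $|F(z)|\asymp D(z)$ whenever $\operatorname{dist}(z,S)\le r_0$.*

*(d) If $x\in S$ and $F_j(x)\ge-\tau$, then some $w\in B(x,C\tau)$ has $F_j(w)=0$ and $F_i(w)\le-\tau$ for all $i\ne j$.*

*Proof.* Fix $x\in S$. Complete $(F_j)_{j\in\mathcal A(x)}$ with orthonormal linear coordinates on the orthogonal complement of their gradients at $x$. By (3), the derivative of this map at $x$ has a uniformly bounded inverse. The derivative is also uniformly Hölder, because $\beta>1$.

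By the inverse function theorem, the map is a uniformly bi-Lipschitz chart on a ball of constant radius about $x$. Shrink that ball so that the remaining $F_j$ are at most $-1/(2M)$ on it. In this chart, $S$ is the set where the first $|\mathcal A(x)|$ coordinates are nonpositive. All four claims hold for such a set, and boundedly many charts cover a fixed neighborhood of $S$. For the second part of (a), use the chart at a nearest point of $S$, unless $D(x)\ge\tau/2$, in which case the claim is immediate. At scales bounded below, (b) and (c) follow from the boundedness of $S$. ∎

We record three consequences for $h\le1$:
$$e^{-0.55\,r_+^2}\lesssim p\lesssim1,\qquad \int e^{-c\,r(x)}dx\lesssim h,\tag{8}$$
$$|\Phi_x(z)|\lesssim h^{-d}\exp\big(-0.45\,r_+(x)^2-|x-z|/h\big)\quad\text{if }\operatorname{dist}(z,S)\le h.\tag{9}$$
Lemma 1(a), applied at a point of $S$ nearest to $x$, gives $p\gtrsim e^{-(r_++1)^2/2}$. The integral bound follows from Lemma 1(b). For (9), put $v=|x-z|/h$, so that $v+1\ge r_+(x)$, and use $(1+v)e^{-v^2/2}\lesssim e^{-0.45(v+1)^2-v}$.

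**Lemma 2.** *Let $R$ be a random function on $S$ with $c\le R\le C$ and $\|R(z)-R(z')\|_4\le C_R|z-z'|^a$. The score $s_R$ of $\varphi_t*(Rf)$ satisfies*
$$\mathbb E\int|s_R-s|^qp\lesssim(C_Rh^{a-1})^q,\qquad q\in\{2,4\}.$$
*Moreover, for $h\le1$ and $q\in\{2,4\}$,*
$$\int|s|^qp\lesssim h^{1-q}+h^{q(a-1)}.\tag{10}$$

*Proof.* Let $Y,Y'$ be conditionally independent copies given $X$, independent of $R$. Tweedie's formula gives
$$s_R(x)-s(x)=\frac{\mathbb E_x[(Y-Y')(R(Y)-R(Y'))]}{2t\,\mathbb E_xR(Y)}.$$
By Jensen's inequality, $\mathbb E\int|s_R-s|^qp\lesssim t^{-q}C_R^q\,\mathbb E|Y-Y'|^{q(1+a)}$. Both $X-Y$ and $X-Y'$ are distributed as $hZ$, which proves the first claim.

Now take $R=1/g$, for which $C_R\lesssim1$. The function $\mathbf 1_S$ is constant on the open ball $B(x,D(x))$, and $\int\nabla\varphi_t=0$. Hence $|\nabla\varphi_t*\mathbf 1_S|\lesssim h^{-1}e^{-0.45r^2-r}$. Since $r\ge r_+$ and $0.45q\ge0.55(q-1)$, (8) gives $\int|s_R|^qp\lesssim h^{1-q}$. This proves (10). ∎

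**Lemma 3.** *Let $\bar\mu$ be a nonzero finite positive measure, $\bar p=\varphi_t*\bar\mu$ and $\bar s=\nabla\log\bar p$. Suppose $\hat\mu-\bar\mu=\nu_1+\nu_2$, and put $e_i(x)=|\int\Phi_x\,d\nu_i|$. If $\Lambda\ge1/h$, then $\hat s=\mathsf s[\hat\mu,\Lambda]$ satisfies, pointwise,*
$$|\hat s-\bar s|^2\bar p\lesssim\frac{|\bar s|^4\bar p}{\Lambda^2}+\frac{e_1^2}{h^2\bar p}+\frac{\Lambda^2e_1^4}{\bar p^3}+\Lambda^2e_2.$$

*Proof.* If $|\bar s|>\Lambda$, then $|\hat s-\bar s|^2\le4|\bar s|^4/\Lambda^2$. So assume $|\bar s|\le\Lambda$.

If $e_1+e_2>\bar p/2$, then $\bar p\lesssim e_1^4/\bar p^3+e_2$, and we use $|\hat s-\bar s|\le2\Lambda$.

Otherwise $\varphi_t*\hat\mu\ge\bar p/2$. Projection does not increase the distance to $\bar s$, so $|\hat s-\bar s|\le2(h^{-1}+|\bar s|)(e_1+e_2)/\bar p$. We conclude using $e_2^2/\bar p\le e_2$ and
$$|\bar s|^2e_1^2/\bar p\le\Lambda^{-2}|\bar s|^4\bar p+\Lambda^2e_1^4/\bar p^3.\qquad∎$$

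### A.3 Very high noise regime

Put $w_i=\exp\big((\langle x,\mu_i\rangle-|\mu_i|^2/2)/t\big)$. Then
$$\hat s(x)-s(x)=\frac{\sum_i(\mu_i-\mathbb E_xY)w_i}{t\sum_iw_i}.$$
The summands in the numerator are independent and centered, and $|\log w_i|\lesssim1+|x|/t$. Hence $\mathbb E|\hat s(x)-s(x)|^2\lesssim e^{C|x|/t}/(nt^2)$. Since $|X|/t\le C+|Z|$ for $t>1$, integration against $p$ gives the bound $C/(nt^2)$.

### A.4 High noise regime

Apply Lemma 3 with $\bar\mu=f$, $\nu_1=P_n-f$ and $\nu_2=0$. By (7), (9) and $nh^d\ge1$,
$$\mathbb Ee_1^4\lesssim\big((nh^d)^{-2}+(nh^d)^{-3}\big)e^{-1.8r_+^2}\lesssim\theta^4e^{-1.8r_+^2}.$$
By (8), $\mathbb E\int e_1^2/p\lesssim\theta^2$ and $\mathbb E\int e_1^4/p^3\lesssim\theta^4$. By (10), $\int|s|^4p\lesssim h^{-4}$. With $\Lambda=1/(\theta h)$, the risk is therefore $\lesssim\theta^2/h^2=r_{\rm int}$.

### A.5 Low noise regime: estimating the density

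Let $\mathcal E=\{d_H(\mathcal Y,S)\le\rho\}$. In the informed case $\mathcal E$ always holds. In the uninformed case, Lemma 1(a) and a $\rho/2$-net of $S$ give $\mathbb P(\mathcal E^c)\lesssim\rho^{-d}e^{-c\log^2n}$.

Until the end of Section A.7, we condition on $\mathcal X_1$ and assume $\mathcal E$. We also treat $\mathcal X_3$ and $\mathcal X_4$ as exact Poisson processes of intensity $nf/10$. They can be coupled to such processes outside an event of probability $O(e^{-cn})$.

**Lemma 4.** *For every $x$, $\big\|\sup_{S\cap B(x,2b)}|\hat g-g|\big\|_4\lesssim b^\alpha$. The ratio $R=\hat g/g$ satisfies the hypotheses of Lemma 2 with $C_R\lesssim b^{\alpha-a}$.*

*Proof.* Take $c_1$ small, and consider $\lambda$ such that $\operatorname{supp}\zeta_\lambda$ meets $S$. By Lemma 1(a), a point $x_\lambda$ exists. Any admissible choice has $B_\lambda\subset S$. Indeed, otherwise Lemma 1(a) gives a point of $B(x_\lambda,2c_1b)$ at distance at least $cc_1b>2\rho$ from $S$, and that point is not within $\rho$ of $\mathcal Y$.

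Let $g_\lambda$ be the Taylor polynomial of $g$ at $\lambda$ of degree $\lceil\alpha\rceil-1$. By (7), each coefficient of $\hat g_\lambda-g_\lambda$ in the basis $(\pi_i)$ has $L^4$ norm $\lesssim b^{\alpha+d/2}+n^{-1/2}\asymp b^{\alpha+d/2}$. On $B(\lambda,Cb)$ we have $|\pi_i|+b|\nabla\pi_i|\lesssim b^{-d/2}$. Adding the Taylor remainder, we find that on this ball $\hat g_\lambda-g$ has sup norm $\lesssim b^\alpha$ and $a$-Hölder seminorm $\lesssim b^{\alpha-a}$, both in $L^4$.

Put $e=\sum_\lambda\zeta_\lambda(\hat g_\lambda-g)$. Bounded overlap gives the first claim for $e$, and clipping only reduces the error. Treating $|z-z'|\le b$ and $|z-z'|>b$ separately, we also get $\|e(z)-e(z')\|_4\lesssim b^{\alpha-a}|z-z'|^a$ on $S$.

Finally, for $v\in[1/L,L]$, the map $(v,e)\mapsto\operatorname{clip}(v+e)/v$ is $C$-Lipschitz in each argument. It equals $1+e/v$ when $|e|\le1/(2L)$, so it is also $C|e|$-Lipschitz in $v$. Thus
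$$|R(z)-R(z')|\lesssim|e(z)-e(z')|+|e(z)|\,|z-z'|^a,$$
which proves the second claim. ∎

Let $\bar\mu=\hat g\mathbf 1_S\,dz$, with smoothed density $\bar p\asymp p$ and score $\bar s$. For $h\le b$, Lemmas 2 and 4 give
$$\mathbb E\int|\bar s-s|^2p\lesssim r_{\rm int},\qquad \mathbb E\int|\bar s|^4p\lesssim h^{-3}+h^{4a-4}.\tag{11}$$

### A.6 Low noise regime: estimating the support

The next two lemmas concern the uninformed case. All $o(\cdot)$ terms are uniform as $n\to\infty$.

**Lemma 5.** *There are constants $A\ge8$ and $C_0$ with the following properties. Each selected window has an index $j(w)$ and a function $\gamma$ on $\{|u|\le A\}$ such that:*

*(a) $\|\gamma\|=o(H)$, and $\|\gamma-P_0\|\le C_0$ for some $P_0\in\mathcal P$;*

*(b) on $B(w,A\ell)$, $F_{j(w)}$ equals $\delta(y-\gamma(u))$ times a factor in $[c,C]$;*

*(c) $S\cap\mathcal C_w=\{y\le\gamma(u)\}\cap\mathcal C_w$.*

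*Moreover:*

*(d) if $D(z)\le\ell$, then some selected window has $|w-z|\le A\ell$ and $F_{j(w)}(z)=F(z)$.*

*Proof.* Since $\beta>1$, we have $\rho+\ell^{\beta\wedge2}=o(\epsilon_n\ell)$. Call $\langle x-w,v\rangle$ the height of $x$. On $\mathcal E$, all of $S\cap B(w,9\ell)$ has height at most $2\epsilon_n\ell$. Also $w$ is within $\epsilon_n\ell$ of $S$. Hence $D(w)=o(\ell)$.

Let $x\in S\cap B(w,8\ell)$ have $F_j(x)=0$, and let $e$ be a unit vector with $\langle e,v\rangle\le0$. The point $x+\ell e$ has height at most $2\epsilon_n\ell$, so it is within $3\epsilon_n\ell$ of $S$. Thus $F_j(x+\ell e)\le o(\ell)$, and so $\langle\nabla F_j(x),e\rangle\le o(1)$. Since $|\nabla F_j(x)|\ge1/M$, this forces
$$\nabla F_j(x)/|\nabla F_j(x)|=v+o(1).$$
If two indices arose in this way, both would lie in $\mathcal A(x)$ and have nearly parallel gradients at $x$, contradicting (3). So exactly one of the $F_j$ has a zero in $S\cap B(w,8\ell)$. Call its index $j(w)$.

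We next prove (d), which fixes $A$. Let $F_j(z)=F(z)$. At a boundary point nearest to $z$ we have $F_j\ge-C\ell$. Apply Lemma 1(d) there, with $\tau$ a large multiple of $\ell$. It gives $w_0\in B(z,C'\ell)$ such that $F_j(w_0)=0$ and all other $F_i$ are negative on $B(w_0,11\ell)$. In that ball, $\partial S$ is within $O(\ell^{\beta\wedge2})$ of its tangent plane. So $w_0$ and its outer normal form a window, as does every sufficiently close pair. By maximality, some selected $w$ is within $4\ell$ of $w_0$, and then $j(w)=j$. Take $A=8\vee(C'+4)$.

Now take any selected window and $j=j(w)$. On $B(w,2A\ell)$, the derivative of $F_j$ along $v$ is of order one and positive, and its derivatives along $v^\perp$ are $o(1)$. Also $F_j(w)=o(\ell)$. By the implicit function theorem, the zero set is, in unscaled coordinates, a graph of height $o(\ell)$ and bounded $C^\beta$ norm. Its Taylor remainder is $O(\ell^\beta)=O(\delta)$. This proves (a) and (b).

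By (b), $S\cap\mathcal C_w\subset\{y\le\gamma(u)\}$. The set $\{y<\gamma(u)\}\cap\mathcal C_w$ is connected and contains no point of $\partial S$. It meets $S$ near $w-\ell v/2$. It therefore lies in $S$, which proves (c). ∎

Fix $K\ge2$ such that, for all $P\in\mathcal P$ and $\mathbf u\in\prod_i U_i$,
$$\max_i|P(u_i)-\gamma(u_i)|\le1\quad\Longrightarrow\quad\|P-\gamma\|\le K.\tag{12}$$
Such a constant exists by Lemma 5(a), because the maps $\mathrm{ev}_{\mathbf u}^{-1}$ are uniformly bounded. Write $\mathbb E'$ and $\|\cdot\|_4'$ for expectations and norms conditional on $\mathcal X_1$ and $\mathcal X_2$.

**Lemma 6.** *Let $\xi_w=\sup_{S\cap\mathcal C_w}|\hat g-g|$. For $z=(u,y)\in B(w,A\ell)$, put $\sigma=\mathbf 1\{y\le\gamma(u)\}$ and $\Delta=|y-\gamma(u)|$. Then*
$$\|\chi^\circ_w(z)-\sigma\|'_4+\|\chi_w(z)-\sigma\|'_4\lesssim e^{-c\Delta}.$$
*If $\sigma=0$, then also $|\mathbb E'\chi_w(z)|\lesssim\xi_we^{-c\Delta}$.*

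*Proof.* Since $n\ell^k\delta=1$, both Poisson processes have intensity $\frac g{10}\mathbf 1\{y\le\gamma(u)\}$ on $\mathcal C_w$ in the coordinates $(u,y)$.

*Step 1: polynomials above the data.* Let $\epsilon$ be a small constant. Partition $\{|u|\le1\}$ into finitely many cells of positive measure, on each of which every $P\in\mathcal P$ oscillates by at most $\epsilon\|P\|$. For either process, take in each cell the smallest depth $\gamma(u)-y$ of a point of the process in $\mathcal C_w$. Let $G$ be the maximum of these depths, truncated at $3H/4$. Poisson void probabilities give $\mathbb P(G>x)\lesssim e^{-cx}$.

Suppose $P\in\mathcal P_H$ and no point of the process in $\mathcal C_w$ lies above $P+K$. Then each cell contains some $u$ with $\gamma(u)-P(u)\le G+K$. If $G<3H/4$, use the point of smallest depth. Otherwise use $\|\gamma-P\|\le3H/4$. Consequently,
$$P-P_0\ge-\big(G+K+C_0+\epsilon\|P-P_0\|\big)\quad\text{on }\{|u|\le1\}.\tag{13}$$

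*Step 2: the fit $\hat P$.* The polynomial $P_0+C_0$ is feasible, so $\int_{|u|\le1}(\hat P-P_0)\le C$. By (13) and equivalence of norms on $\mathcal P$,
$$\|\hat P-P_0\|\le C\int_{|u|\le1}|\hat P-P_0|\le C\big(1+G+\epsilon\|\hat P-P_0\|\big).$$
For small $\epsilon$, this gives $\|\hat P-P_0\|\lesssim1+G$. The bound for $\chi^\circ_w$ follows.

*Step 3: the size of $W$.* Let $\mathcal N$ be the set of $P\in\mathcal P_H$ such that each $U_i$ contains a point $u_i$ with $P(u_i)\le\gamma(u_i)+1$. Off $\mathcal N$, some $T_i(P)$ vanishes.

Let $P\in\mathcal N$ and $V(P)=1$. Then $(P-P_0)(u_i)$ is bounded above by $C_0+1$ and below by (13). Applying $\mathrm{ev}_{\mathbf u}^{-1}$ and taking $\epsilon$ small gives $\|P-P_0\|\lesssim1+G$. Hence
$$\mathbf 1_{\mathcal N}(P)\,\mathbb E'V(P)\lesssim e^{-c\|P-P_0\|}.\tag{14}$$
The variables $V(P),T_1(P),\dots,T_m(P)$ depend on disjoint regions, so they are conditionally independent. Each $|T_i(P)|$ is at most a constant times a Poisson variable of bounded mean. Therefore $\|W(P)\|'_4\lesssim e^{-c\|P-P_0\|}$.

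The indicator $\mathbf 1\{y\le P(u)-K\}$ differs from $\sigma$ only if $\|P-P_0\|\ge\Delta-K-C_0$. Also $W$ and $\chi_w^\circ$ are conditionally independent. Minkowski's inequality in (5) now gives the bound for $\chi_w$.

*Step 4: the mean of $W$.* Put $\tau_i(P)=\int_{U_i}\kappa(\gamma(u)-P(u))\,du$ and $\Pi(P)=\Gamma^{-1}\prod_i\tau_i(P)$. For fixed $\mathbf u$, a linear change of variables gives
$$\int_{\mathcal P}\prod_i\kappa\big(\gamma(u_i)-P(u_i)\big)\,dP=|\det\mathrm{ev}_{\mathbf u}|^{-1}.$$
Thus $\int\Pi(P)\,dP=1$, whatever $\gamma$ is. If $\Pi(P)\ne0$, then (12) gives $\|P-\gamma\|\le K$. In that case $P\in\mathcal N$, $V(P)=1$ almost surely, and $P-K\le\gamma$.

By Campbell's formula, for $P\in\mathcal P_H$,
$$\mathbb E'T_i(P)=\int_{U_i}\int_{-H}^{\gamma(u)}\kappa'(y-P(u))\frac g{\hat g}\,dy\,du=\tau_i(P)+O(\xi_w).$$
Independence, the identity $\Pi\,\mathbb E'V=\Pi$, and (14) therefore give
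$$|\mathbb E'W(P)-\Pi(P)|\lesssim\xi_we^{-c\|P-P_0\|}.$$

Let $y>\gamma(u)$, and take conditional expectations in (5). If $\mathbb E'W$ is replaced by $\Pi$, the result is $\mathbb E'\chi_w^\circ+0-\mathbb E'\chi_w^\circ=0$. The error made by this replacement is at most
$$C\xi_w\int e^{-c\|P-P_0\|}\big(\mathbf 1\{y\le P(u)-K\}+\mathbb E'\chi^\circ_w(z)\big)\,dP\lesssim\xi_we^{-c'\Delta}.\qquad∎$$

**Proposition 1.** *Let $\delta>0$. In both the informed and the uninformed case, for every $z$,*
$$\|\chi^\circ(z)-\mathbf 1_S(z)\|'_4+\|\chi(z)-\mathbf 1_S(z)\|'_4\lesssim e^{-cD(z)/\delta}.\tag{15}$$
*In the informed case, $\chi=0$ off $S$. In the uninformed case, if $\ell\le b$ and $z\notin S$, then*
$$\|\mathbb E'\chi(z)\|_4\lesssim b^\alpha e^{-cD(z)/\delta}.\tag{16}$$

*Proof.* Consider the informed case, with $C_1$ large. Suppose a point $z$ of the inner cube were outside $S$. By Lemma 1(a), $B(z,C_1\eta)\subset Q$ would contain a point farther than $\eta$ from $S$, which is impossible. Conversely, $S\subset[-1-\eta,1+\eta]^d$, so the points of $S$ outside the inner cube have $D\lesssim\eta$. This proves the claims in this case.

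Consider the uninformed case. Each product defining $\chi^\circ(z)$ or $\chi(z)$ has boundedly many factors. The factors are conditionally independent, because the cylinders are disjoint. They have bounded conditional $L^4$ norms by Lemma 6.

If $z\in S$, then $\iota(z)=1$, and every window in the product has $F_{j(w)}(z)\le F(z)\le-cD(z)$. By Lemmas 5(b) and 6, each factor is within $Ce^{-cD(z)/\delta}$ of $1$ in conditional $L^4$. This gives (15).

If $z\notin S$ and $\iota(z)=0$, there is nothing to prove. Otherwise $D(z)\le\rho\le\ell$. Lemmas 5(d) and 1(c) provide a factor with $F_{j(w)}(z)=F(z)\ge cD(z)$. Applying Lemmas 5(b) and 6 to that factor gives (15). It also gives (16), since $\|\xi_w\|_4\lesssim b^\alpha$ by Lemma 4 when $\ell\le b$. ∎

### A.7 Low noise regime: completing the proof of Theorem 1

If $\delta=0$, then $\hat s=\bar s$, and (11) is the required bound. If $h\le\delta$, then $r_{\rm bd}=1/h$. By (10), the zero estimator has risk $\lesssim h^{-1}+h^{2a-2}\lesssim r_{\rm bd}+r_{\rm int}$.

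Now let $0<\delta<h\le b$. Let $\nu_1$ and $\nu_2$ be the restrictions of $\hat\mu-\bar\mu$ to $S^h=\{\operatorname{dist}(\cdot,S)\le h\}$ and to its complement. Put $\Xi(x)=\exp(-0.45\,r_+(x)^2-c_0r(x))$, with $c_0$ a small constant. We claim that
$$\mathbb E|\nu_2|(\mathbb R^d)\lesssim\theta^4h,\qquad\|e_1(x)\|_4\lesssim\theta\,\Xi(x).\tag{17}$$

**The far part.** No data lie outside $S$. So (15) and Lemma 1(b) give $\mathbb E|\nu_2|(\mathbb R^d)\lesssim\delta e^{-ch/\delta}$. Since $n\delta^d\le1$, we have $\theta\ge(\delta/h)^{1+k/2}$. The first claim in (17) follows.

**Two layer integrals.** We have $r(x)\le|x-z|/h+D(z)/\delta$. So for $c_0$ small, (9) gives on $S^h$
$$\psi_x(z):=|\Phi_x(z)|e^{-cD(z)/\delta}\lesssim h^{-d}\,\Xi(x)\,e^{-|x-z|/(2h)}e^{-cD(z)/(2\delta)}.$$
By Lemma 1(b), for integers $i,j\ge1$, the set $\{|x-z|\le ih,\ D(z)\le j\delta\}$ has volume $\lesssim j\delta(ih+j\delta)^k$. Summing over $i$ and $j$ yields the first bound below, and the second is obtained in the same way. For $q\in\{1,2,4\}$ and every cube $U$ of side $\ell$,
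$$\int_{S^h}\psi_x^q\lesssim h^{-qd}\,\delta h^k\,\Xi(x)^q,\qquad\int_{U\cap S^h}\psi_x\lesssim h^{-d}\,\delta\ell^k\,\Xi(x).\tag{18}$$

**The case $n\delta h^k\le1$.** Here $\hat\mu-\bar\mu=\hat g(\chi^\circ-\mathbf 1_S)\,dz$. Minkowski's inequality, (15) and (18) give $\|e_1\|_4\lesssim(\delta/h)\Xi=\theta\Xi$.

**The case $n\delta h^k>1$.** Here
$$\hat\mu-\bar\mu=(g-\hat g)(1-\chi)\mathbf 1_S\,dz+(1-\chi)(P^{(5)}-f\,dz)+\hat g\chi\mathbf 1_{S^c}\,dz.\tag{19}$$
Since $\delta,h\le b$, we have $b^{2\alpha}n\delta h^k\le nb^{2\alpha+d}=1$. That is,
$$b^\alpha\delta/h\le\theta.\tag{20}$$

By Lemma 4, (15) and (18), the first term of (19) contributes $\lesssim b^\alpha(\delta/h)\Xi\le\theta\Xi$ to $\|e_1\|_4$.

For the second term, apply (7) conditionally on $\chi$. Then use Minkowski's inequality, (15) and (18). The fourth moment of its contribution is at most a constant times
$$\Big[\Big(\frac{\delta h^k}{nh^{2d}}\Big)^2+\frac{\delta h^k}{n^3h^{4d}}\Big]\Xi^4=\theta^4\Big(1+\frac1{n\delta h^k}\Big)\Xi^4\le2\theta^4\Xi^4.$$

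The third term vanishes in the informed case. In the uninformed case $n\delta h^k=(h/\ell)^k$, so $\ell<h\le b$. Write $\chi=\mathbb E'\chi+(\chi-\mathbb E'\chi)$. By (16), (18) and (20), the mean contributes $\lesssim\theta\Xi$. For the centered part, tile $\mathbb R^d$ by cubes $U$ of side $\ell$, and put
$$Z_U=\int_{U\cap(S^h\setminus S)}\Phi_x\,\hat g\,(\chi-\mathbb E'\chi)\,dz,\qquad a_U=\int_{U\cap S^h}\psi_x .$$
By (15), $\|Z_U\|'_4\lesssim a_U$. The value $\chi(z)$ uses $\mathcal X_3$ and $\mathcal X_4$ only within distance $(A+2)\ell$ of $z$. So the $Z_U$ split into boundedly many families, each consisting of conditionally independent centered variables. By (7) and (18),
$$\Big\|\sum_UZ_U\Big\|_4^2\lesssim\max_Ua_U\cdot\sum_Ua_U\lesssim\frac{\delta\ell^k}{h^d}\cdot\frac\delta h\,\Xi^2=\theta^2\Xi^2.$$
This completes the proof of (17).

**Conclusion.** By (8), $\int\Xi^2/p+\int\Xi^4/p^3\lesssim h$. Also $\int e_2\lesssim|\nu_2|(\mathbb R^d)$. Apply Lemma 3 with $\Lambda=1/(\theta h)$, and use $\bar p\asymp p$, (11) and (17):
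$$\mathbb E\int|\hat s-\bar s|^2p\lesssim\theta^2h^2\big(h^{-3}+h^{4a-4}\big)+\frac{\theta^2}h\lesssim r_{\rm bd}+\theta^2h^{4a-2}.$$
If $a=1$, the last term is at most $\theta^2/h=r_{\rm bd}$. If $a<1$, it is at most $h^{2a-2}\asymp r_{\rm int}$. Adding the first bound in (11) gives the claimed risk.

**Exceptional events.** These arise only in the uninformed case. Their probability decays faster than any power of $n$. In that case $h>\delta\ge1/n$, so the loss is always $\lesssim\Lambda^2+h^{-2}\lesssim n^3$. Since $r_{\rm int}\ge1/n$ for $t\le1$, their contribution is negligible.

**Bounded $n$.** Here $b\asymp1$, and $\hat g\equiv1$ satisfies the conclusions of Lemma 4. If $\eta$ is below a small constant, the problem is informed and $n\delta h^k\le1$. The proof above then applies with this $\hat g$ and uses no data. Otherwise $\delta\asymp1$ and $r_{\rm bd}\asymp1/h$, and the zero estimator suffices by (10). ∎

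## Appendix B. Proof details for the lower bounds

### B.1 A Bayes risk bound

**Lemma 7.** *Let $f_\omega=f_0+\sum_{j\le N}\omega_j\nu_j\ge0$ for $\omega\in\{0,1\}^N$, where the functions $\nu_j$ vanish outside disjoint sets. Suppose that $Z_\omega=\int f_\omega\in[1/2,2]$ and that*
$$n\int\big(\sqrt{f_0+\nu_j}-\sqrt{f_0}\big)^2\le c_*\quad\text{for all }j,\tag{21}$$
*with $c_*$ a small universal constant. Let $\Theta(\omega)$ be real-valued. Suppose that for each $j$ in a set $\mathcal J$, changing $\omega_j$ from $0$ to $1$ always increases $\Theta$ by at least $\Delta_j\ge0$. Then every estimator based on $n$ observations from $f_\omega/Z_\omega$ satisfies*
$$2^{-N}\sum_\omega\mathbb E_\omega\big(\hat\Theta-\Theta(\omega)\big)^2\ge\frac18\sum_{j\in\mathcal J}\Delta_j^2.$$

*Proof.* Draw $\omega$ uniformly, and observe a randomly ordered Poisson process $\mathcal D$ of intensity $100nf_\omega$. Let $\Omega$ be the event that it has at least $n$ points. Chebyshev's inequality gives $\mathbb P(\Omega^c)\le1/4$. On $\Omega$, apply $\hat\Theta$ to the first $n$ points, which are i.i.d. from $f_\omega/Z_\omega$. The left side of the claim is therefore at least $\mathbb E[\mathbf 1_\Omega\operatorname{Var}(\Theta\mid\mathcal D)]$.

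Given $\mathcal D$, the bits are independent. Let $v_j\le1/4$ be their conditional variances. The hypothesis gives $\operatorname{Cov}(\Theta,\omega_j\mid\mathcal D)\ge v_j\Delta_j$ for $j\in\mathcal J$. By Bessel's inequality,
$$\operatorname{Var}(\Theta\mid\mathcal D)\ge\sum_{j\in\mathcal J}v_j\Delta_j^2.$$

The two possible laws of the process on the $j$th set have Hellinger affinity at least $e^{-50c_*}$. So their total variation distance is at most $1/4$. If $q_0,q_1$ are their densities, then
$$\mathbb Ev_j=\frac12\int\frac{q_0q_1}{q_0+q_1}\ge\frac14\int q_0\wedge q_1\ge\frac3{16}.$$
Hence $\mathbb E[\mathbf 1_\Omega v_j]\ge1/8$. ∎

We apply the lemma at each $x$, with $\Theta$ a coordinate of the score. We then integrate over a region where $p(x,t)$ has a lower bound that does not depend on $\omega$.

Normalization does not affect the score. If adding $\nu$ changes the unnormalized pair $(p,s)$ to $(\tilde p,\tilde s)$, then
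$$\tilde s(x)-s(x)=\frac{(\nabla\varphi_t*\nu)(x)-s(x)(\varphi_t*\nu)(x)}{\tilde p(x)}=\frac{\int(z-\mathbb E_xY)\varphi_t(x-z)\nu(z)\,dz}{t\,\tilde p(x)}.\tag{22}$$
Here $\mathbb E_xY$ is the posterior mean before $\nu$ is added.

Below, $\psi$ is a smooth function on $\mathbb R^d$ or $\mathbb R^k$ with values in $[0,1]$. It is supported in $\{|u|_\infty<1/2\}$ and equals one on $\{|u|_\infty\le1/4\}$. The cube belongs to $\mathcal S_\beta$, with defining functions $\tanh(\pm x_i-1)$.

### B.2 The boundary term

Let $h\le1$ and $\delta>0$. Put $\varepsilon=c(h\wedge\delta)$, with $c$ small. Put $\sigma=1\wedge(n\delta)^{-1/k}$ if $k\ge1$, and $\sigma=1$ if $k=0$. Then $\sigma\ge\ell$, so
$$\varepsilon\le c\sigma^\beta,\qquad n\varepsilon\sigma^k\le c,\qquad\varepsilon\le\eta.$$
Let $u_j$ range over $\sigma\mathbb Z^k\cap[-1/4,1/4]^k$, which has $\asymp\sigma^{-k}$ points. Define
$$S_\omega=\Big\{(u,y):\ u\in[-1,1]^k,\ -1\le y\le1+\varepsilon\sum_j\omega_j\psi\Big(\frac{u-u_j}\sigma\Big)\Big\},\qquad f_\omega=2^{-d}\mathbf 1_{S_\omega}.$$
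The perturbation of the top face has $C^\beta$ norm $O(c)$. Hence $f_\omega/Z_\omega\in\mathcal F(\eta)$, and (21) holds.

Let $x=(x',x_d)$ satisfy $|x'|_\infty\le1/2$ and $1-h\le x_d\le1$. For every $\omega$, we have $p(x,t)\asymp1$. The posterior law of $Y_d$ therefore has density at most $C/h$. It is also supported in $(-\infty,1+\varepsilon]$. For small $c$, it follows that
$$\mathbb E_xY_d\le1+\varepsilon-\frac h{2C}\le1-\frac h{4C}.$$
Each bump lies in $\{z_d\ge1\}$. By (22), switching on bit $j$ increases $s_d(x)$ by at least a constant times $h^{-1}(\varphi_t*\nu_j)(x)$.

If in addition $|x'-u_j|_\infty\le(h\vee\sigma)/4$, a part of the $j$th bump of volume $\gtrsim\varepsilon(h\wedge\sigma)^k$ lies within $Ch$ of $x$. We may then take
$$\Delta_j(x)\asymp h^{-1-d}\,\varepsilon\,(h\wedge\sigma)^k.$$
For each $j$, these points $x$ fill a set of volume $\asymp h(h\vee\sigma)^k$. By Lemma 7, the minimax risk is at least a constant times
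$$\sigma^{-k}\cdot h(h\vee\sigma)^k\cdot\frac{\varepsilon^2(h\wedge\sigma)^{2k}}{h^{2+2d}}=\frac{\varepsilon^2}{h^3}\Big(1\wedge\frac\sigma h\Big)^k\asymp\frac{(h\wedge\delta)^2}{h^3}\Big(1\wedge\frac1{n\delta h^k}\Big)=r_{\rm bd}.$$
The last equality uses $n\delta^d\le1$.

### B.3 The interior term

Here $S=Q$, so the constructions lie in $\mathcal F(\eta)$ for every $\eta$. The choice of scales follows [6]. We fix a large constant $C_2$, then a small constant $h_0$, then a small constant $c$.

**The case $h\le h_0$.** Put $\sigma=C_2h\vee h_0b$ if $\alpha\ge1$, and $\sigma=C_2h$ if $\alpha<1$. Let $\varepsilon=c\big(\sigma^\alpha\wedge(n\sigma^d)^{-1/2}\big)$. With $z_j$ ranging over $\sigma\mathbb Z^d\cap[-1/4,1/4]^d$, set
$$f_\omega(z)=2^{-d}\Big(1+\varepsilon\sum_j\omega_j\psi\Big(\frac{z-z_j}\sigma\Big)\Big)\mathbf 1_Q(z).\tag{23}$$
The normalized densities lie in $\mathcal F(0)$, and (21) holds. On $[-1/2,1/2]^d$ we have $p\asymp1$ and $|s|\lesssim1+\varepsilon/\sigma$.

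Choose $c_2>0$ such that $E=\{\partial_1\psi\ge c_2\}$ has positive volume. For $x\in z_j+\sigma E$,
$$(\partial_1\varphi_t*\nu_j)(x)-s_1(x)(\varphi_t*\nu_j)(x)\ge2^{-d}\frac\varepsilon\sigma\Big(c_2-\frac{Ch}\sigma-C\sigma-C\varepsilon\Big)\gtrsim\frac\varepsilon\sigma.$$
The sets $z_j+\sigma E$ have total volume $\asymp1$. By (22) and Lemma 7, the risk is at least a constant times
$$\frac{\varepsilon^2}{\sigma^2}\asymp\sigma^{2\alpha-2}\wedge\frac1{n\sigma^{d+2}}\asymp r_{\rm int}.$$

**The case $h>h_0$.** Use a single bit, with $f_\omega(z)=2^{-d}(1+\omega\varepsilon z_1)\mathbf 1_Q(z)$ and $\varepsilon=c/\sqrt n$. By (22), switching it on increases $s_1(x)$ by
$$\frac{\varepsilon\operatorname{Var}_x(Y_1)}{t(1+\varepsilon\,\mathbb E_xY_1)}.$$
For $|x|\le h$, the posterior density is comparable to the uniform density on $Q$. The increment is therefore $\gtrsim\varepsilon/t$. Also $p\gtrsim h^{-d}$ on this ball. Lemma 7 gives a risk $\gtrsim1/(nt^2)\gtrsim r_{\rm int}$.

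Together with Section B.2, this proves Theorem 2. ∎

## Appendix C. Proof details for distribution estimation

**Upper bound.** Since $\eta>0$, we have $\delta>0$. For fixed $n$, the estimator $\hat s$ is then bounded on $\{t\le1\}$. On $\{t>1\}$ it equals $-x/t$ plus a bounded field. So (1) has a unique weak solution. By (10), and by $\int|s|^2p\le d/t$ for $t>1$, we have $\int_0^T\!\int|s|^2p<\infty$. Thus (2) applies.

Convexity of the divergence gives $\mathrm{KL}(p(\cdot,T)\,\|\,\varphi_T)\le\mathbb E|Y|^2/(2T)\le2d/n$. Moreover,
$$\int_0^\infty r_{\rm int}\,dt\le\int_0^{b^2}(b^{2\alpha-2}+t^{\alpha-1})\,dt+\int_{b^2}^1\frac{dt}{nt^{1+d/2}}+\frac1n\lesssim b^{2\alpha},$$
$$\int_0^\infty r_{\rm bd}\,dt\le\int_0^{\delta^2}\frac{dt}{\sqrt t}+\int_{\delta^2}^\infty\frac{\delta^2\,dt}{t^{3/2}}=4\delta.$$
Theorem 1 and (2) now give the first inequality of Theorem 3.

**Lower bound.** For any estimator, $\mathrm H^2(f,\tilde f)\ge\int(\sqrt{\tilde f}-\sqrt f)^2$, where $\tilde f$ on the right is the density of its absolutely continuous part. Apply Lemma 7 with $\Theta=\sqrt{f_\omega(x)/Z_\omega}$, and integrate over $x$.

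First use the family of Section B.2 with $h=1$. For $x$ in the $j$th bump, switching on bit $j$ raises $\Theta$ from zero to at least a constant. The bumps have total volume $\asymp\delta$, so the risk is $\gtrsim\delta$.

Next use (23) with $\sigma=h_0b$, so that $\varepsilon\asymp b^\alpha$. If $|x-z_j|_\infty\le\sigma/4$, switching on bit $j$ multiplies $f_\omega(x)$ by $1+\varepsilon$. It multiplies $Z_\omega$ by at most $1+\varepsilon\sigma^d$. Hence $\Delta_j\gtrsim\varepsilon$ on sets of total volume $\asymp1$, and the risk is $\gtrsim b^{2\alpha}$. This proves Theorem 3. ∎
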